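\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sc}{{S^{\mathsf c}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{The Threshold for Sparsity Recovery\\ under Every Deterministic Missing Data Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the support of a sparse regression vector when the features are correlated, their covariance is unknown, and an arbitrary deterministic filter hides some of their values.
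For every filter, we determine up to constant factors how large the nonzero coefficients must be.
At bounded signal-to-noise ratio the threshold is an explicit function of how often each feature and each pair of features is observed.
At higher ratios, provided the noise is not too small relative to the minimum signal, it is given by a variational formula.
A polynomial time algorithm attains the threshold for well-conditioned designs that satisfy a Hanson--Wright inequality.
It needs no incoherence condition and no structure in the filter.
For coefficients of constant size, $O(s\log p)$ joint observations of each pair suffice.
\end{abstract}

\section{Introduction}
Which entries of a dataset are missing is often decided by protocol.
Hospitals order different panels of tests, studies with different variables are merged, and follow-up stops at a scheduled date.
\citet{ke2022} model this by a fixed binary \emph{censorship filter}, and ask when the support of an $s$-sparse vector in $\R^p$ can be recovered from $n$ censored samples.
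They impute each missing entry from a neighboring feature and run Lasso.
Their guarantee is stated under mutual incoherence, for $n$ of order $s^3\log p$, with a regularization parameter that does not decrease with $n$.

In this paper we find the recovery threshold as a function of the filter, and give an efficient algorithm that attains it.
We first review the related work.

\textbf{Missing Data Techniques.}
One standard approach substitutes covariance estimates computed from the observed pairs into a sparse regression program \citep{loh2012,wang2019,yu2020}.
Another imputes conditional means \citep{chandrasekher2020,xue2021}.
The work closest to ours is \citet{risebrow2026}, who obtain minimax $l_2$ rates with one term for single features and one for pairs.
Their sparse rates are matched at bounded signal-to-noise ratio, for filters that are balanced or consist of a bounded number of blocks.
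Deducing exact recovery from such an $l_2$ bound costs a further factor of $s$ in sample size.

\textbf{Sparsity Recovery.}
With complete data, Lasso recovers the support from order $s\log p$ samples under incoherence \citep{wainwright2009}, and nonconvex penalties remove that condition \citep{loh2017}.
With missing entries, \citet{datta2017} prove sign consistency under incoherence when $n\gg s^2\log p$ and the coefficients are much larger than $s\sqrt{\log p/n}$.
We know of no earlier matching bounds for support recovery under a general filter.

\textbf{Irregular Missing Structure.}
Under uniformly random missingness, all pairs of features are seen about equally often.
A deterministic filter can make a few pairs very rare, and the smallest count then fails to describe the problem.
We will see that recovery can be possible even when the pairwise covariance estimate is not consistent in the entrywise maximum norm.

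Two questions guide the paper:
\begin{itemize}
\item Given a filter, what is the weakest signal whose support can be recovered?
\item Can one efficient algorithm reach this limit for all filters?
\end{itemize}

\textbf{Summary of Our Contribution.}
\begin{itemize}
\item We define a quantity $\Psi$ from the filter, and recover the signed support in polynomial time once the squared minimum coefficient exceeds a constant times $\Psi$ (Theorem~\ref{thm:upper}). For coefficients of constant size and pairs observed a constant fraction of the time, this gives $n\asymp s\log p$ in place of the orders $s^3\log p$ and $s^2\log p$ above.
\item We prove a converse for each individual filter (Theorem~\ref{thm:lower}). In the regimes of Corollary~\ref{cor:sharp}, the two bounds match up to constants, including all logarithms and the dependence on the error probability.
\item Our design assumptions are not nested with those of \citet{ke2022}. We drop incoherence and the conditions on neighbors, but require a well-conditioned covariance and concentration of quadratic forms. Some change is unavoidable: under their distributional assumptions, every method needs order $s^2\log p$ samples (Proposition~\ref{prop:spectrum}).
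\end{itemize}

\section{Preliminaries}
This section fixes the model and the notation.

\subsection{Censored Sparsity Recovery Model}
The pairs $(X_k,\epsilon_k)\in\R^p\times\R$, $k\in[n]$, are independent and identically distributed with mean zero, $\E X_kX_k^\top=\Sigma$ and $\E X_k\epsilon_k=0$.
The labels are $y_k=\ip{w^*}{X_k}+\epsilon_k$.
A fixed filter $M\in\{0,1\}^{n\times p}$ is given.
The learner sees $M$, all labels, and the entries $X_{k,i}$ with $M_{k,i}=1$. The covariance $\Sigma$ is unknown.

Let $2\le s\le p$, $a>0$ and $R\ge\sqrt s\,a$. We assume that $w^*$ belongs to
\[
\mathcal W=\{w:\ |\supp(w)|\le s,\ \norm w\le R,\ |w_i|\ge a\text{ for all }i\in\supp(w)\},
\]
and write $S=\supp(w^*)$.
The goal is to find $S$ with probability at least $1-\delta$, where $0<\delta\le e^{-3}$ throughout.

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean or spectral norm, $\norm\cdot_F$ for the Frobenius norm, and $\norm\cdot_{\psi_1}$ for the sub-exponential norm.
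The last coordinate of $\R^{p+1}$ has index $0$, and $e_0,e_1,\dots,e_p$ are the coordinate vectors.
A minimum over the empty set is $\infty$.

For $B\subseteq[n]$, let $B(j)=\{k\in B:M_{k,j}=1\}$ and
\[
n^B_{i,j}=|B(i)\cap B(j)|,\qquad H^B_{i,j}=\frac1{n^B_{i,j}}\sum_{k\in B(i)\cap B(j)}X_{k,i}X_{k,j},
\]
with $H^B_{i,j}=0$ if the count is zero.
We omit the superscript when $B=[n]$, and put $n_j=n_{j,j}$.

For $v\in[0,\infty]^p$ we use the Orlicz-type norm
\[
\Lambda(v)=\inf\Big\{x>0:\ \sum_{j=1}^p e^{-x/v_j}\le\delta\Big\}.
\]
It satisfies $\Lambda(v)\le\log(p/\delta)\max_jv_j$, with equality when all entries are equal.

\section{Algorithm}
We begin with the two assumptions on the design.

\begin{assumption}[Conditioning]\label{as:cond}
$\beta I\preceq\Sigma\preceq I$ for some $\beta\in(0,1]$.
\end{assumption}

\begin{assumption}[Quadratic Forms]\label{as:hw}
For a noise level $\sigma>0$, the vector $Z_k=(X_k,\epsilon_k/\sigma)$ satisfies
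$\norm{Z_k^\top AZ_k-\E Z_k^\top AZ_k}_{\psi_1}\le K\norm A_F$ for every matrix $A$.
\end{assumption}

By the Hanson--Wright inequality, Assumption~\ref{as:hw} holds for bounded linear images of vectors with independent sub-Gaussian entries \citep{rudelson2013}. This includes Gaussian vectors with bounded covariance.
Below, $c$ and $C$ denote positive constants that depend only on $\beta$ and $K$ and may change between occurrences.

Our algorithm estimates the negative population gradient $\Sigma(w^*-w)$ at its current point $w$.
It imputes a missing \emph{product} $X_{k,i}X_{k,j}$ by $H^B_{i,j}$, and averages the samples in $B(j)$ with real weights $\alpha_k$ that sum to one:
\begin{equation}\label{eq:g}
\hat g^B_j(w,\tau)=\sum_{k\in B(j)}\alpha_k\Big[X_{k,j}y_k-\sum_iw_i\big(M_{k,i}X_{k,i}X_{k,j}+(1-M_{k,i})H^B_{i,j}\big)\Big].
\end{equation}
The weights are chosen separately for each $j$, as the minimizer in the next definition.

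\begin{definition}
The \emph{variance score} of feature $j$ at the point $w$ and noise level $\tau>0$ is
\begin{equation}\label{eq:V}
V^B_j(w,\tau)=\min_{\sum_k\alpha_k=1}\ \tau^2\sum_k\alpha_k^2+\sum_{i\in\supp(w)}w_i^2\Big[\sum_{k:M_{k,i}=0}\alpha_k^2+\frac{q_i^2}{n^B_{i,j}}\Big],
\qquad q_i=\sum_{k:M_{k,i}=0}\alpha_k,
\end{equation}
where $k$ ranges over $B(j)$.
If $B(j)$ is empty or a count in \eqref{eq:V} is zero, we set $V_j^B=\infty$ and $\hat g_j^B=0$.
\end{definition}

The three terms account for the label noise, the signal hidden in each sample, and the error of the imputed products.
The minimizer is found by solving a linear system.

Next we set the schedule. Let
\[
L=\log\frac{eR}{\sqrt s\,a},\qquad \rho=\sqrt s\,aL,\qquad \bar\sigma=\max\{\sigma,\rho\},\qquad \eta=1-\frac\beta4 .
\]
Note that $L\ge1$ and $\rho\le R$. For $t\in\mathbb Z$ put
\[
r_t=\sqrt s\,a\,\eta^t,\qquad \lambda_t=\tfrac16\beta a\,\eta^{\min\{t,0\}},\qquad \tau_t=\max\{\bar\sigma,r_t\}.
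\]
Let $T_1,T_2$ be the least nonnegative integers with $r_{-T_1}\ge R$ and $r_{T_2}\le a/8$, and let $T=T_1+T_2$.
Then $T_1\le CL$ and $T_2\le C\log(es)$.
The numbers
\[
\pi_t=\frac1{10(1+|t|)^{3/2}}+\frac1{2T},\qquad -T_1\le t<T_2,
\]
sum to at most one.
Finally, let $\phi_\lambda(x)=\sgn(x)\min\{|x|,(1+\beta/2)(|x|-\lambda)_+\}$, applied entrywise.

\begin{algorithm}[ht]
\caption{Sparsity Recovery by Weighted Product Imputation}\label{alg}
\textbf{Input:} Censored dataset, parameters $s,a,R,\sigma,\beta$\\
\textbf{Output:} Signed support
\begin{algorithmic}[1]
\STATE Independently assign each sample to at most one batch, choosing $B_t$ with probability $\pi_t$
\STATE $w^{-T_1}\gets0$
\FOR{$t=-T_1,\dots,T_2-1$}
\IF{$t\le0$}
\STATE If at least $s$ indices have $|w^t_j|>r_t$, return them with their signs
\STATE $g^t\gets\hat g^{B_t}(w^t,\tau_t)$
\ELSE
\STATE $g^t\gets g^{t-1}-H^{B_t}(w^t-w^{t-1})$
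\ENDIF
\STATE $w^{t+1}\gets\phi_{\lambda_t}(w^t+g^t)$
\ENDFOR
\STATE Return the indices with $|w^{T_2}_j|>a/2$, with their signs
\end{algorithmic}
\end{algorithm}

Several ingredients of Algorithm~\ref{alg} come from earlier work.
Variance-minimizing estimating equations for missing covariates go back to \citet{robins1994}, and \citet{cheng2023} and \citet{risebrow2026} weight samples by their hidden signal.
The map $\phi_\lambda$ is the firm threshold of \citet{gao1997}.
Decreasing thresholds appear in \citet{ndaoud2020}, and thresholding with fresh, partially observed batches in \citet{murata2018}.
The update for $t>0$ is the recursive gradient of \citet{nguyen2017}.

\section{Guarantees of Censored Sparsity Recovery}
All proofs are given in the Appendix.

\subsection{The Difficulty of a Filter}
The variance score has a second description, as an inverse information. This links our upper and lower bounds.
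Given $(w,\tau)$, let $\Pi_k$ be the orthogonal projection of $\R^{\supp(w)\cup\{0\}}$ onto the span of $(w,\tau)$ and the vectors $e_i$ with $i\in\supp(w)$ and $M_{k,i}=1$.
Put $J^B_j(w,\tau)=\sum_{k\in B(j)}\Pi_k$.

\begin{lemma}\label{lem:dual}
Suppose $V=V_j^B(w,\tau)$ is finite. Let $J=J_j^B(w,\tau)$ and $m=\min_{i\in\supp(w)}n^B_{i,j}$. Then
\[
V=\tau^2e_0^\top J^{-1}e_0,\qquad 1/\lambda_{\min}(J)\le V/\tau^2+1/m .
\]
Moreover, $\hat g_j^B(w,\tau)=\sum_{k\in B(j)}X_{k,j}(\alpha_ky_k-\ip{b_k}{X_k})$ for nonrandom $b_k$ with $\sum_kb_k=w$.
The vectors $f_k=(\alpha_kw-b_k,\alpha_k\tau)$ satisfy $\sum_k\norm{f_k}^2=V$ and $\norm{f_k}\le V/\tau+\sqrt{V/m}$.
\end{lemma}

\begin{definition}
The \emph{difficulty} of the filter at noise level $\tau$ is
\[
\Psi_\tau=\sup\big\{\Lambda\big((V_j(w,\tau))_{j}\big):\ |\supp(w)|\le s-1,\ \norm w\le R\big\}.
\]
We also put $\Phi_1=\Lambda((1/n_j)_j)$ and $\Phi_2=\max_i\Lambda((1/n_{i,j})_j)$.
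\end{definition}

\begin{lemma}\label{lem:explicit}
For every filter,
$\max\{\tau^2\Phi_1,\ \tfrac12\min\{R,\tau\}^2\Phi_2\}\le\Psi_\tau\le\tau^2\Phi_1+R^2\Phi_2$.
\end{lemma}

\subsection{Oracle Witness}
Define the gradient error and its increments by
\[
\xi^t=g^t-\Sigma(w^*-w^t),\qquad \zeta^t=\xi^t-\xi^{t-1}=(\Sigma-H^{B_t})(w^t-w^{t-1})\quad(t\ge1).
\]
As in the primal-dual witness method \citep{wainwright2009}, we compare the iterates with a solution restricted to $S$.
This leads to the linear map
\[
(P\xi)_S=\Sigma_{S,S}^{-1}\xi_S,\qquad (P\xi)_\Sc=\xi_\Sc-\Sigma_{\Sc,S}\Sigma_{S,S}^{-1}\xi_S,
\]
which has $\norm P\le3/\beta$. We call round $t$ \emph{good} if
\[
\begin{cases}
\norm{\xi^t}_\infty\le\lambda_t/2,&t<0,\\
\norm{P\xi^0}_\infty\le\lambda_0/4,&t=0,\\
\norm{P\zeta^t}_\infty\le\lambda_0/(4(1+t)^2)\ \text{ and }\ \norm{\zeta^t_S}\le\beta^2r_t/2,&t>0.
\end{cases}
\]

\begin{lemma}\label{lem:det}
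Under Assumption~\ref{as:cond} there is a nonempty set $N\supseteq S$, not depending on the samples or the batches, with $\log|N|\le CT\log(es)$ and the following property.
If the algorithm reaches $w^t$ and all rounds before $t$ are good, then $\supp(w^t)\subseteq N$ and
\begin{enumerate}
\item[(a)] for $t\le0$, $\norm{w^t-w^*}\le r_t$;
\item[(b)] for $t\ge1$, $\norm{w^t-w^{t-1}}\le6r_t$ and $\norm{w^t-w^*}_\infty\le2r_t+a/12$.
\end{enumerate}
\end{lemma}

\begin{remark}
The set $N$ is what allows irregular filters.
A batch may contain no joint observation at all of some rare pairs.
Only pairs that meet $N$ are ever used, and we will show that these survive the split.
\end{remark}

\subsection{Sufficient Condition}
\begin{theorem}\label{thm:upper}
There is a constant $C_0=C_0(\beta,K)$ with the following property.
Let $M$ be any filter, let $w^*\in\mathcal W$, and let Assumptions~\ref{as:cond} and~\ref{as:hw} hold. If
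\[
a^2\ge C_0\Psi_{\bar\sigma},
\]
then Algorithm~\ref{alg} returns the signed support of $w^*$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
Since $\rho\le R$ and $\Phi_1\le\Phi_2$, Lemma~\ref{lem:explicit} gives $\Psi_{\bar\sigma}\le\sigma^2\Phi_1+2R^2\Phi_2$.
At every noise level it therefore suffices that
\begin{equation}\label{eq:simple}
\min_jn_j\ge C\frac{\sigma^2}{a^2}\log\frac p\delta,\qquad \min_{i,j}n_{i,j}\ge C\frac{R^2}{a^2}\log\frac p\delta .
\end{equation}
If $\sigma$ and the nonzero coefficients are of constant order, this asks for $O(s\log(p/\delta))$ observations of each pair.
\end{remark}

\subsection{Necessary Condition}
Let $\mathcal G$ be the class of models with $w^*\in\mathcal W$, Gaussian features with $\frac14I\preceq\Sigma\preceq I$, and independent Gaussian noise of variance at most $\sigma^2$.
These satisfy our assumptions with absolute constants.

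The idea of perturbing $w$ and $\Sigma$ together is taken from \citet{wang2019}.
We arrange the perturbations so that their likelihood ratios are uncorrelated under any filter.
Fix $w$ and a set $U$ disjoint from $\supp(w)$.
For $j\in U$, let $\theta^j=(u^j,a/\sigma)$ with $\supp(u^j)\subseteq\supp(w)$ and $\norm{\theta^j}\le1/2$.
Let $y_k=\ip w{X_k}+\sigma G_k$, where $(X_k,G_k)$ is centered Gaussian with covariance
\[
\tfrac12I\ \text{ under }\PP_0,\qquad \tfrac12\big(I+e_j\theta^{j\top}+\theta^je_j^\top\big)\ \text{ under }\PP_j .
\]
Call $w$ \emph{interior} if it has at most $s-1$ nonzero entries, each of magnitude at least $2a$, and $\norm w\le R-2a$.

\begin{lemma}\label{lem:test}
Under $\PP_j$ the regression vector is $w+a(e_j-u^j)/(1-\norm{u^j}^2)$.
If $w$ is interior, then $\PP_0$ and all $\PP_j$ belong to $\mathcal G$.
For any $w$, if a procedure finds the support with probability at least $1-\delta$ under each of these laws, then
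\[
\sum_{j\in U}\exp\big(-2\,\theta^{j\top}J_j(w,\sigma)\,\theta^j\big)\le2\delta .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $M$ be any filter and let $8a\le\min\{R,\sigma\}$.
Suppose that some procedure, possibly randomized and of any running time, finds the support with probability at least $1-\delta$ throughout $\mathcal G$. Then
\[
\sigma^2\Phi_1+\min\{R,\sigma\}^2\Phi_2\le36a^2 .
\]
If also $8\sqrt s\,a\le R$ and $\delta\le1/s$, then $\Psi_\sigma\le128a^2$.
\end{theorem}

The two theorems combine into our main result.

\begin{corollary}\label{cor:sharp}
Let $M$ be any filter, $8a\le\sigma$ and $8\sqrt s\,a\le R$.
Up to absolute constants, each condition below is necessary for recovery over $\mathcal G$ with probability $1-\delta$, and sufficient for recovery in polynomial time:
\begin{enumerate}
\item[(a)] $a^2\gtrsim\sigma^2\Phi_1+R^2\Phi_2$, when $R\le\sigma$;
\item[(b)] $a^2\gtrsim\Psi_\sigma$, when $\rho\le\sigma$ and $\delta\le1/s$.
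\end{enumerate}
\end{corollary}

\begin{remark}
The quantity $\rho$ depends on $R$ only through a logarithm, so part (b) allows $R/\sigma$ to be exponentially large in $\sigma/(\sqrt s\,a)$.
Neither part has a separate requirement on the sample size.
\end{remark}

\section{Discussions}
We evaluate the threshold on several filters, and then return to the setting of \citet{ke2022}.

\textbf{Example 1: Chain filters.}
If two features are never observed together, then $\Phi_2=\infty$.
By Theorem~\ref{thm:lower}, no sample size gives recovery throughout $\mathcal G$ when $8a\le\min\{R,\sigma\}$.
The chain pattern in the experiments of \citet{ke2022} is of this kind, so a uniform guarantee for it needs more knowledge of $\Sigma$.

\textbf{Example 2: Alternative tests.}
Suppose the features come in $p/2$ pairs of tests that serve the same purpose.
Partners are observed together $m$ times, and all other counts are of order $n$. Then
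\[
\Phi_1\asymp\frac{\log(p/\delta)}n,\qquad \Phi_2\asymp\frac{\log(1/\delta)}m+\frac{\log(p/\delta)}n .
\]
For $R=\sigma=8\sqrt s\,a$, the necessary and sufficient conditions are $n\gtrsim s\log(p/\delta)$ and $m\gtrsim s\log(1/\delta)$.
Thus $m$ need not grow with $p$, although $\max_{i,j}|H_{i,j}-\Sigma_{i,j}|$ can then diverge.

\textbf{Example 3: Counts do not suffice at high signal-to-noise ratio.}
Let $R\ge\sigma$ and $s\ge4$.
First suppose that $n/3$ samples are complete and the others all miss the last feature.
Putting the weights on the complete samples, and using Lemma~\ref{lem:explicit}, gives $\Psi_\sigma\asymp\sigma^2\log(p/\delta)/n$.

Now split the features into three groups, and let each third of the samples miss a different group.
The smallest count is again $n/3$.
If $w$ equals $R/\sqrt3$ on one feature of each group, then \eqref{eq:V} gives $V_j\ge R^2/(3n)$ for all $j$.
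Hence $\Psi_\sigma\asymp R^2\log(p/\delta)/n$.
By Theorem~\ref{thm:lower}, the factor $R^2/a^2$ in \eqref{eq:simple} cannot be reduced in general, even for $\sigma=8a$.

\textbf{Example 4: Bias of neighbor imputation.}
Take two standard Gaussian features with correlation $1/2$, and $w^*=(1,0)$. Incoherence holds with parameter $1/2$.
Observe the second feature always and the first in one ninth of the samples.
Let $\hat X$ be obtained by regression imputation from the neighboring feature. Then
\[
\frac1n\hat X^\top\hat X\to\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix},\qquad \frac1n\hat X^\top y\to\begin{pmatrix}1/3\\1/2\end{pmatrix}.
\]
In the limit, a Lasso solution $(u,0)$ with $u\ne0$ needs $|1-u|/3=\lambda$ and $|1-u|/2\le\lambda$.
This is impossible for every fixed $\lambda>0$.
So the imputed matrix need not inherit incoherence, and Theorem~3 in the 2022 version of \citet{ke2022} requires a further restriction on the filter.

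Finally, their distributional assumptions cannot yield the order $s\log p$.

\begin{proposition}\label{prop:spectrum}
Let $s=4b+1\le p$ with an integer $b\ge2$, and let $6$ divide $n$.
Consider Gaussian models with feature variances $1/2$, $\Sigma\succeq\frac14I$, $\Sigma_{\Sc,S}=0$, noise variance at most $8$, and at most $s$ nonzero coefficients, all in $[1,2]$.
There is a filter with all $n_{i,j}\ge n/6$ for which recovery over these models with probability $1-\delta$ requires
$n\ge b(b+1)\log\frac{p-4b}{2\delta}$.
\end{proposition}

\section{Concluding Remarks}
We have matched necessary and sufficient conditions for censored sparsity recovery, filter by filter, with an efficient algorithm.

Some cases remain open.
When $\sigma\ll\rho$, our bounds involve $\Psi_\sigma$ and $\Psi_\rho$, which need not be comparable. This range includes the nearly noiseless problem with complete data.
At high signal-to-noise ratio our matching converse assumes $\delta\le1/s$.
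It would also be useful to adapt to the input parameters, and to extend the result to all sub-Gaussian vectors.

\begin{thebibliography}{99}\small
\bibitem[Chandrasekher et~al.(2020)]{chandrasekher2020} K.~A. Chandrasekher, A.~El Alaoui, and A.~Montanari. Imputation for high-dimensional linear regression. arXiv:2001.09180, 2020.
\bibitem[Cheng et~al.(2023)]{cheng2023} C.~Cheng, G.~Cheng, and J.~Duchi. Collaboratively learning linear models with structured missing data. arXiv:2307.11947, 2023.
\bibitem[Datta and Zou(2017)]{datta2017} A.~Datta and H.~Zou. CoCoLasso for high-dimensional error-in-variables regression. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Gao and Bruce(1997)]{gao1997} H.-Y. Gao and A.~G. Bruce. WaveShrink with firm shrinkage. \emph{Statist. Sinica}, 7, 1997.
\bibitem[Ke and Honorio(2022)]{ke2022} C.~Ke and J.~Honorio. Provable guarantees for sparsity recovery with deterministic missing data patterns. arXiv:2206.04893, 2022. A later version appeared in \emph{Trans. Mach. Learn. Res.}, 2024.
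\bibitem[Loh and Wainwright(2012)]{loh2012} P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Loh and Wainwright(2017)]{loh2017} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Murata and Suzuki(2018)]{murata2018} T.~Murata and T.~Suzuki. Sample efficient stochastic gradient iterative hard thresholding method for stochastic sparse linear regression with limited attribute observation. arXiv:1809.01765, 2018.
\bibitem[Ndaoud(2020)]{ndaoud2020} M.~Ndaoud. Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
\bibitem[Nguyen et~al.(2017)]{nguyen2017} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.
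\bibitem[Risebrow and Berrett(2026)]{risebrow2026} B.~M. Risebrow and T.~B. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
\bibitem[Robins et~al.(1994)]{robins1994} J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 1994.
\bibitem[Rudelson and Vershynin(2013)]{rudelson2013} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem[Tropp(2012)]{tropp2012} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wainwright(2009)]{wainwright2009} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55, 2009.
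\bibitem[Wang et~al.(2019)]{wang2019} Y.~Wang, J.~Wang, S.~Balakrishnan, and A.~Singh. Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. \emph{J. Multivariate Anal.}, 174, 2019.
\bibitem[Xue and Qu(2021)]{xue2021} F.~Xue and A.~Qu. Integrating multisource block-wise missing data in model selection. \emph{J. Amer. Statist. Assoc.}, 116, 2021.
\bibitem[Yu et~al.(2020)]{yu2020} G.~Yu, Q.~Li, D.~Shen, and Y.~Liu. Optimal sparse linear prediction for block-missing multi-modality data without imputation. \emph{J. Amer. Statist. Assoc.}, 115, 2020.
\end{thebibliography}

\appendix
\section{Preliminary Results}
We use two published inequalities.

\begin{lemma}[{\citealp[Theorem 2.8.1]{vershynin2018}}]\label{lem:bern}
If the $Y_k$ are independent and centered with $\norm{Y_k}_{\psi_1}\le\kappa_k$, then for an absolute $c>0$,
\[
\PP\Big\{\Big|\sum_kY_k\Big|>x\Big\}\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum_k\kappa_k^2},\frac x{\max_k\kappa_k}\Big\}\Big).
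\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{tropp2012}}]\label{lem:chernoff}
If the $Y_k$ are independent positive semidefinite $d\times d$ matrices with $\norm{Y_k}\le1/\mu$ and $\sum_k\E Y_k=I$, then
$\PP\{\lambda_{\min}(\sum_kY_k)\le1/2\}\le de^{-\mu/8}$.
\end{lemma}

\section{Technical Lemmas}
Let $F(z)=e^{-1/\sqrt z}$, with $F(0)=0$.
It is increasing. It is convex on $[0,1/9]$, because $F''(z)=\frac14z^{-3}(1-3\sqrt z)F(z)$.

\begin{lemma}\label{lem:norm}
The function $\Lambda$ is monotone, homogeneous and subadditive. Moreover:
\begin{enumerate}
\item[(a)] If $h\ge1$ and $x\ge h\Lambda(v)$, then $\sum_je^{-x/v_j}\le\delta^h$. If $\sum_je^{-x/v_j}\le4\delta$, then $\Lambda(v)\le2x$.
\item[(b)] The $r$-th largest entry of $v$ is at most $\Lambda(v)/\log(r/\delta)$.
\item[(c)] For $d\in\R^p$, let $D_j(d)=(\sum_id_i^2/n_{i,j}^2)^{1/2}$. Then $\sum_id_i^2/n_{i,j}\le\norm dD_j(d)$ and $\Lambda(D(d))\le\norm d\Phi_2$.
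\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and homogeneity are clear.
The set $\{\Lambda\le1\}=\{v:\sum_jF(v_j^2)\le\delta\}$ lies in $[0,1/3]^p$, since $\delta\le e^{-3}$.
It is therefore convex, which gives subadditivity.
Part (a) follows from $\sum_jz_j^h\le(\sum_jz_j)^h$ and $16\delta^2\le\delta$.
For (b), keep the $r$ largest terms of the defining sum.
The first claim in (c) is Cauchy--Schwarz.
For the second, take $\norm d=1$. Jensen's inequality gives
\[
\sum_jF(D_j(d)^2/\Phi_2^2)\le\sum_id_i^2\sum_jF\big((n_{i,j}\Phi_2)^{-2}\big)\le\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:compare}
If $B(j)$ is nonempty and $n^B_{i,j}>0$ for all $i\in\supp(w)\cup\supp(d)$, then
\[
V_j^B(w+d,\tau')\le\Big(2+\frac{\tau'^2+4\norm d^2}{\tau^2}\Big)V_j^B(w,\tau)+4\sum_{i\in\supp(d)}\frac{d_i^2}{n^B_{i,j}} .
\]
\end{lemma}
\begin{proof}
Use the weights $\alpha$ that are optimal for $(w,\tau)$. They satisfy $\norm\alpha^2\le V_j^B(w,\tau)/\tau^2$.
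Since $q_i=1-\sum_{k:M_{k,i}=1}\alpha_k$, we have $q_i^2\le2+2n^B_{i,j}\sum_{k:M_{k,i}=1}\alpha_k^2$.
So the bracket in \eqref{eq:V} is at most $2\norm\alpha^2+2/n^B_{i,j}$.
Now use $(w_i+d_i)^2\le2w_i^2+2d_i^2$, and apply this bound to the terms in $d_i^2$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $f_{k,j}\in\R^{p+1}$ be nonrandom, and put
$\zeta_j=\sum_k(X_{k,j}\ip{f_{k,j}}{Z_k}-\E X_{k,j}\ip{f_{k,j}}{Z_k})$.
Suppose that $x>0$ and $v$ satisfy $\sum_k\norm{f_{k,j}}^2\le v_j$ and $x\max_k\norm{f_{k,j}}\le v_j$ for all $j$.
Under Assumption~\ref{as:hw}, for every vector $u$ and matrix $Q$ of norm at most one,
\begin{align}
\PP\{|\ip u\zeta|>x\}&\le2\exp\Big(-cx^2\Big/\big(\textstyle\sum_ju_j^2v_j^2\big)^{1/2}\Big),\label{eq:tail1}\\
\PP\{\norm{Q\zeta}_\infty>x\}&\le e^3\sum_je^{-cx^2/v_j}.\label{eq:tail2}
\end{align}
\end{lemma}
\begin{proof}
The variable $\ip u\zeta$ is the sum of the centered forms $Z_k^\top A_kZ_k$, where $A_k=\sum_ju_je_jf_{k,j}^\top$ and $\norm{A_k}_F^2=\sum_ju_j^2\norm{f_{k,j}}^2$.
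Both $\sum_k\norm{A_k}_F^2$ and $x\max_k\norm{A_k}_F$ are at most $(\sum_ju_j^2v_j^2)^{1/2}$.
Lemma~\ref{lem:bern} gives \eqref{eq:tail1}.

Put $z_j=(v_j/(cx^2))^2$. If some $z_j>1/9$, then \eqref{eq:tail2} is trivial.
Otherwise apply \eqref{eq:tail1} to each row of $Q$.
All rows and columns of $Q$ have norm at most one, so convexity and $F(0)=0$ bound the total probability by
\[
2\sum_lF\Big(\sum_jQ_{l,j}^2z_j\Big)\le2\sum_{l,j}Q_{l,j}^2F(z_j)\le2\sum_jF(z_j).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}
A vector in the range of $\Pi_k$ has the form $f_k=(\alpha_kw-b_k,\alpha_k\tau)$, where $b_k$ is supported on the observed part of $\supp(w)$.
Minimize $\sum_{k\in B(j)}\norm{f_k}^2$ over such vectors, subject to $\sum_kf_k=\tau e_0$.
The constraint says that $\sum_k\alpha_k=1$ and $\sum_kb_k=w$.

Fix $\alpha$. If $M_{k,i}=0$, the $i$-th entry of $f_k$ equals $\alpha_kw_i$.
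The other $n^B_{i,j}$ entries in coordinate $i$ are free, except that they sum to $-q_iw_i$. It is best to make them equal.
This gives $b_{k,i}=M_{k,i}w_i(\alpha_k+q_i/n^B_{i,j})$ and the objective in \eqref{eq:V}.
So the minimum is $V$. Expanding $H^B_{i,j}$ in \eqref{eq:g} gives the stated form of $\hat g^B_j$, with these $b_k$.

Since $V$ is finite, the ranges of the $\Pi_k$ span the space, and $J$ is invertible.
The solution of least norm is $f_k=\Pi_k\theta$ with $\theta=\tau J^{-1}e_0$.
Hence $V=\theta^\top J\theta=\tau^2e_0^\top J^{-1}e_0$.

For any $u$ we have $u^\top Ju\ge\sum_{i\ne0}n^B_{i,j}u_i^2\ge m\sum_{i\ne0}u_i^2$.
Cauchy--Schwarz gives $u_0^2\le(u^\top Ju)V/\tau^2$.
Together these prove the eigenvalue bound.
Finally, $\norm{f_k}^2\le\norm\theta^2\le V/\lambda_{\min}(J)\le V^2/\tau^2+V/m$. \qed

\section{Proof of Lemma \ref{lem:explicit}}
If some count is zero, then $\Psi_\tau=\Phi_2=\infty$. Assume all counts are positive.
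The weights $\alpha_k=1/n_j$ give
\[
V_j(w,\tau)\le\frac{\tau^2}{n_j}+\sum_iw_i^2\Big(\frac1{n_{i,j}}-\frac1{n_j}\Big),
\]
and subadditivity of $\Lambda$ gives the upper bound.
For the lower bound, note that $V_j(0,\tau)=\tau^2/n_j$.
Also, the $n_{i,j}$ samples that observe $i$ carry total weight $1-q_i$, so
\[
V_j(Re_i,\tau)\ge\min_q\frac{\tau^2(1-q)^2+R^2q^2}{n_{i,j}}\ge\frac{\min\{R,\tau\}^2}{2n_{i,j}} .
\]
Both $0$ and $Re_i$ are admissible in the definition of $\Psi_\tau$. \qed

\section{Proof of Lemma \ref{lem:det}}
The map $\phi_\lambda$ is $(1+\beta/2)$-Lipschitz and satisfies $|\phi_\lambda(x)-x|\le\lambda$.
It vanishes for $|x|\le\lambda$ and equals $x$ for $|x|\ge3\lambda/\beta$.
Since $\norm{I-\Sigma}\le1-\beta$, for all $z,d\in\R^p$,
\begin{equation}\label{eq:contract}
\norm{\phi_\lambda(z+(I-\Sigma)d)-\phi_\lambda(z)}\le(1-\beta/2)\norm d .
\end{equation}

\textbf{Rounds $t<0$.}
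Initially $\norm{w^{-T_1}-w^*}\le R\le r_{-T_1}$. We have
\begin{equation}\label{eq:dec1}
w^t+g^t=(w^*+\xi^t)+(I-\Sigma)(w^t-w^*).
\end{equation}
In a good round, $\phi_{\lambda_t}(w^*+\xi^t)$ vanishes outside $S$ and is within $\frac32\sqrt s\lambda_t=\beta r_t/4$ of $w^*$.
By \eqref{eq:contract} and induction, $\norm{w^{t+1}-w^*}\le(1-\beta/2)r_t+\beta r_t/4=r_{t+1}$. This proves (a).

\textbf{Rounds $t\ge0$.}
Let $\bar w^t$ equal $w^*_S+\Sigma_{S,S}^{-1}\xi^t_S$ on $S$ and zero elsewhere. Direct substitution gives
\begin{equation}\label{eq:dec2}
w^t+g^t=(w^*+P\xi^t)+(I-\Sigma)(w^t-\bar w^t).
\end{equation}
Suppose all rounds up to and including $t$ are good.
Then $\norm{P\xi^t}_\infty\le\frac{\lambda_0}4\sum_{l\ge1}l^{-2}\le\lambda_0/2\le a/12$.
Since $3\lambda_0/\beta=a/2$, it follows that $\phi_{\lambda_0}(w^*+P\xi^t)=\bar w^t$. Hence
\begin{equation}\label{eq:track}
\norm{w^{t+1}-\bar w^t}\le(1-\beta/2)\norm{w^t-\bar w^t}.
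\end{equation}
We claim that $\norm{w^t-\bar w^t}\le2r_t$.
For $t=0$ the left side is at most $r_0+\sqrt s\lambda_0/2\le2r_0$.
For $t\ge1$, use \eqref{eq:track} for round $t-1$ and $\norm{\bar w^t-\bar w^{t-1}}\le\norm{\zeta^t_S}/\beta$. By induction,
\[
\norm{w^t-\bar w^t}\le2(1-\beta/2)r_{t-1}+\beta r_{t-1}/2=2r_t .
\]
Now \eqref{eq:track} gives $\norm{w^{t+1}-\bar w^t}\le2r_{t+1}$ and $\norm{w^{t+1}-w^t}\le4r_t\le6r_{t+1}$.
As $\norm{\bar w^t-w^*}_\infty\le a/12$, part (b) follows.

\textbf{The set $N$.}
Let $N_{-T_1}$ be a fixed set of size $s$ containing $S$, and define
\[
N_{t+1}=N_t\cup\{j:\norm{\Sigma_{j,N_t}}>\beta/(24\sqrt s)\},\qquad N=N_{T_2}.
\]
Columns of $\Sigma$ have norm at most one, so $\sum_j\norm{\Sigma_{j,N_t}}^2\le|N_t|$.
Thus $|N_{t+1}|\le(1+576s/\beta^2)|N_t|$, which gives the size bound.

Suppose $\supp(w^t)\subseteq N_t$, the rounds up to $t$ are good, and $j\notin N_{t+1}$.
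In \eqref{eq:dec1} or \eqref{eq:dec2}, the $j$-th entry of the first term is at most $\lambda_t/2$ in magnitude.
That of the second is at most $2r_t\beta/(24\sqrt s)\le\lambda_t/2$.
So $w^{t+1}_j=0$, and $\supp(w^{t+1})\subseteq N_{t+1}$. \qed

\section{Proof of Lemma \ref{lem:test}}
Under $\PP_j$, the covariance of $(X_k,G_k)$ has eigenvalues in $[1/4,3/4]$.
The variable $X_{k,j}-\ip{u^j}{X_k}$ and the variable $G_k$ are both uncorrelated with all features other than $j$.
The former has variance $(1-\norm{u^j}^2)/2$ and covariance $a/2$ with $\sigma G_k$.
This gives the regression vector, and the residual variance is at most $\sigma^2/2$.
The new $j$-th coefficient lies in $[a,4a/3]$. Every other coefficient moves by at most $a$, and the whole vector by at most $2a$.
So an interior $w$ gives models in $\mathcal G$.

Write $Y_k$ for $\Pi_k$ applied to the coordinates $\supp(w)\cup\{0\}$ of $(X_k,G_k)$.
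Observing sample $k$ is equivalent to observing $Y_k$ and the uncensored features outside $\supp(w)$.
The likelihood ratio $\ell_j=d\PP_j/d\PP_0$ of the observed data is a product over the samples with $M_{k,j}=1$.
Its $k$-th factor is the ratio of the densities of
\[
\mathcal N\big(\ip{\theta^j}{Y_k},\tfrac12(1-\norm{\Pi_k\theta^j}^2)\big)\quad\text{and}\quad\mathcal N(0,\tfrac12)
\]
at $X_{k,j}$.
This is the ratio of a bivariate normal density with correlation $\norm{\Pi_k\theta^j}$ to the product of its marginals.
Its second moment under $\PP_0$ is $(1-\norm{\Pi_k\theta^j}^2)^{-1}\le\exp(2\norm{\Pi_k\theta^j}^2)$.
Hence $\E_0\ell_j^2\le1/\omega_j$, where $\omega_j=\exp(-2\theta^{j\top}J_j\theta^j)$.

Under $\PP_0$ and given $(Y_k)_k$, the $\ell_j$ depend on different independent columns and have mean one.
So they are uncorrelated.
With $\Omega=\sum_j\omega_j$, the mixture $\ell=\sum_j\omega_j\ell_j/\Omega$ has variance at most $1/\Omega$.
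Let $A$ be the event that the output differs from $\supp(w)$.
Then $\PP_0(A)\le\delta$ and $\PP_j(A)\ge1-\delta$, so
\[
1-2\delta\le\E_0[(\ell-1)\mathbf 1_A]\le\sqrt{\delta/\Omega}.
\]
Thus $\Omega\le\delta/(1-2\delta)^2\le2\delta$. \qed

\section{Proof of Theorem \ref{thm:upper}}
Put $\varepsilon=1/C_0$. It will be taken small, and the constants $c,C$ do not depend on it.
If $|S|=s$, let $w^\circ$ be $w^*$ with a nonzero entry of least magnitude set to zero. Otherwise let $w^\circ=w^*$.
Write $V_j^\circ=V_j(w^\circ,\bar\sigma)$ and $m_j=\min_{i\in N}n_{i,j}$.
The hypothesis, Lemma~\ref{lem:explicit} and $\rho\le\min\{R,\bar\sigma\}$ give
\begin{equation}\label{eq:hyp}
\Lambda(V^\circ)\le\varepsilon a^2\le\frac{\varepsilon\bar\sigma^2}{sL^2},\qquad \Phi_2\le\frac{2\varepsilon}{sL^2}.
\end{equation}

\textbf{Step 1: Good rounds give the right answer.}
Suppose every executed round is good.
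If the algorithm stops at some $t\le0$, then by Lemma~\ref{lem:det}(a) every returned index lies in $S$ and has the correct sign.
There are at least $s$ of them, so they form $S$.
Otherwise Lemma~\ref{lem:det}(b) gives $\norm{w^{T_2}-w^*}_\infty\le a/3$, and the final output is correct.

\textbf{Step 2: The split preserves the relevant counts.}
Fix a constant $c_1>0$ and let $h=c_1sL^2/(2\varepsilon T)$.
Since $T\le CL\log(es)$ and $\log^3(es)\le Cs$, we have $h\ge cc_1T\log(es)/\varepsilon$.
Lemma~\ref{lem:norm}(a), \eqref{eq:hyp} and $\log|N|\le CT\log(es)$ show that, for small $\varepsilon$,
\begin{equation}\label{eq:union}
Ts\sum_j\Big[\sum_{i\in N}e^{-c_1n_{i,j}/T}+e^{-c_1\bar\sigma^2/(TV_j^\circ)}\Big]\le Ts(|N|+1)\delta^h\le\frac\delta{100}.
\end{equation}
We claim that, with probability at least $1-\delta/100$, for all $t$, $i\in N$ and $j\in[p]$,
\begin{equation}\label{eq:split}
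n^{B_t}_{i,j}\ge\pi_tn_{i,j}/2,\qquad V_j^{B_t}(w^\circ,\bar\sigma)\le2V_j^\circ/\pi_t .
\end{equation}
By Lemma~\ref{lem:chernoff} in dimension one, each count inequality fails with probability at most $e^{-\pi_tn_{i,j}/8}$.

For the second inequality, let $J=J_j(w^\circ,\bar\sigma)$. It has dimension at most $s$, and $\lambda_{\min}(J)\ge\frac12\min\{m_j,\bar\sigma^2/V_j^\circ\}$ by Lemma~\ref{lem:dual}.
Apply Lemma~\ref{lem:chernoff} to the matrices $\mathbf 1\{k\in B_t(j)\}\pi_t^{-1}J^{-1/2}\Pi_kJ^{-1/2}$.
It gives $J_j^{B_t}(w^\circ,\bar\sigma)\succeq\pi_tJ/2$, except with probability $se^{-\pi_t\lambda_{\min}(J)/8}$.
Lemma~\ref{lem:dual} turns this into the second inequality.
As $\pi_t\ge1/(2T)$, the claim follows from \eqref{eq:union}.

From now on, fix a split satisfying \eqref{eq:split}.
For each $t$ we condition on the samples in earlier batches, assuming that the earlier rounds are good and that the algorithm goes on to compute $g^t$.
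Then $w^t$ is fixed, it is supported in $N$, and the samples in $B_t$ keep their original law.

\textbf{Step 3: Rounds $t\le0$.}
If $|S|=s$, then some $j\in S$ has $|w^t_j|\le r_t$, because the algorithm has not stopped. Hence $|w^*_j|\le2r_t$.
In all cases, therefore, $\norm{w^t-w^\circ}\le3r_t$.

Let $W_j=V_j^{B_t}(w^t,\tau_t)$ and $x=\beta\lambda_t/12=\beta^2r_t/(72\sqrt s)$.
Lemma~\ref{lem:compare}, \eqref{eq:split}, Lemma~\ref{lem:norm}(c) and \eqref{eq:hyp} give
\begin{equation}\label{eq:W}
\Lambda(W)\le\frac C{\pi_t}\Big[\Big(1+\frac{r_t^2}{\bar\sigma^2}\Big)\Lambda(V^\circ)+r_t^2\Phi_2\Big]
\le\frac{C\varepsilon r_t^2}{\pi_ts}\big(\eta^{2|t|}+L^{-2}\big)\le\frac{C\varepsilon x^2}{\sqrt{1+|t|}} .
\end{equation}
The last step uses $1/\pi_t\le10(1+|t|)^{3/2}$ and $1+|t|\le CL$.

By Lemma~\ref{lem:dual}, $\E g^t=\Sigma(w^*-w^t)$, and $\xi^t$ has the form required in Lemma~\ref{lem:tail}.
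The vectors are $f_{k,j}=(\alpha_kw^*-b_k,\alpha_k\sigma)$ for $k\in B_t(j)$, and zero otherwise.
Let $f_k=(\alpha_kw^t-b_k,\alpha_k\tau_t)$ be the corresponding vector of Lemma~\ref{lem:dual}.
Since $\sigma\le\tau_t$ and $\norm{w^t-w^*}\le\tau_t$, we have $\norm{f_{k,j}}\le\norm{f_k}+|\alpha_k|\tau_t\le2\norm{f_k}$.
Using $x\le\tau_t$, we get
\[
\sum_k\norm{f_{k,j}}^2\le4W_j,\qquad x\norm{f_{k,j}}\le2W_j+2x\sqrt{\frac{2W_j}{\pi_tm_j}}\le3W_j+\frac{2x^2}{\pi_tm_j}.
\]
So we may take $v_j=4W_j+2x^2/(\pi_tm_j)$.
Apply \eqref{eq:tail2} with $Q=I$ if $t<0$, and with $Q=\beta P/3$ if $t=0$.
By \eqref{eq:W} and Lemma~\ref{lem:norm}(a), round $t$ fails to be good with probability at most
\begin{equation}\label{eq:f1}
e^3\sum_j\big(e^{-cx^2/W_j}+e^{-c\pi_tm_j}\big)\le e^3\delta^{c\sqrt{1+|t|}/\varepsilon}+e^3\sum_je^{-cm_j/T}.
\end{equation}

\textbf{Step 4: Rounds $t\ge1$.}
Let $d=w^t-w^{t-1}$. It is supported in $N$ and has $\norm d\le6r_t$.
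The vector $\zeta^t$ has the form required in Lemma~\ref{lem:tail}.
For $k\in B_t(j)$ and $i\in N$, the $i$-th entry of $f_{k,j}$ is $-M_{k,i}d_i/n^{B_t}_{i,j}$, and all other entries are zero.
By \eqref{eq:split} and Lemma~\ref{lem:norm}(c),
\[
\norm{f_{k,j}}\le2D_j(d)/\pi_t,\qquad\sum_k\norm{f_{k,j}}^2\le2\norm dD_j(d)/\pi_t .
\]
So $v_j=12r_tD_j(d)/\pi_t$ is valid for every $x\le r_t$, and
\begin{equation}\label{eq:v}
\Lambda(v)\le\frac{72r_t^2\Phi_2}{\pi_t}\le\frac{144\,\varepsilon r_t^2}{\pi_tsL^2}.
\end{equation}

First take $Q=\beta P/3$ and $x=\beta\lambda_0/(12(1+t)^2)$. Here $x\le r_t$, because $r_t>a/8$.
By \eqref{eq:v},
$x^2/\Lambda(v)\ge c\pi_t(1+t)^{-4}\eta^{-2t}/\varepsilon\ge c\sqrt{1+t}/\varepsilon$.
So the condition on $P\zeta^t$ fails with probability at most
\begin{equation}\label{eq:f2}
e^3\delta^{c\sqrt{1+t}/\varepsilon}.
\end{equation}

Next take $x=\beta^2r_t/8$, and put $h=cx^2/\Lambda(v)$ with the constant $c$ of \eqref{eq:tail1}.
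By \eqref{eq:v} and $\pi_t\ge1/(2T)$, we have $h\ge cs/(\varepsilon\log(es))$.
Let $S_1$ consist of the $\lfloor\sqrt s\rfloor$ indices of $S$ with the largest $v_j$, or all of $S$ if it is smaller. Let $S_2=S\setminus S_1$.
By Lemma~\ref{lem:norm}(b), $v_j\le\Lambda(v)/\log(1/\delta)$ on $S_1$ and $v_j\le\Lambda(v)/\log(\sqrt s/\delta)$ on $S_2$.

The unit sphere of $\R^l$ has a $1/2$-net of size at most $5^l$. The norm of a vector is at most twice its largest inner product with the net.
Apply \eqref{eq:tail1} to such nets for $S_1$ and $S_2$. For small $\varepsilon$,
\begin{equation}\label{eq:f3}
\PP\{\norm{\zeta^t_S}>4x\}\le2\cdot5^{\sqrt s}\delta^h+2\cdot5^s(\delta/\sqrt s)^h\le4\delta^{h/2}\le4\delta^{c\sqrt s/\varepsilon}.
\end{equation}
Here we used $h\ge c\sqrt s/\varepsilon$ and $h\log(\sqrt s/\delta)\ge cs/\varepsilon$.
Since $4x=\beta^2r_t/2$, this covers the second condition for a good round.

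\textbf{Step 5: Union bound.}
Sum over the first round that is not good.
By \eqref{eq:union}, the split and the last terms of \eqref{eq:f1} contribute at most $(1+e^3)\delta/100<\delta/2$.
The remaining terms of \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3} contribute at most
\[
e^3\sum_{t\in\mathbb Z}\delta^{c\sqrt{1+|t|}/\varepsilon}+C\log(es)\,\delta^{c\sqrt s/\varepsilon}.
\]
This is at most $\delta/2$ once $\varepsilon$ is small in terms of $\beta$ and $K$. \qed

\section{Proof of Theorem \ref{thm:lower}}
We apply Lemma~\ref{lem:test} at three kinds of interior vectors.

\textbf{Step 1: Single features.}
Take $w=0$ and $\theta^j=(a/\sigma)e_0$ for all $j$.
Then $\sum_je^{-2a^2n_j/\sigma^2}\le2\delta$, so $\sigma^2\Phi_1\le4a^2$ by Lemma~\ref{lem:norm}(a).

\textbf{Step 2: Pairs.}
Fix $i$ and let $b=\min\{R,\sigma\}/2\ge4a$.
Take $w=be_i$ and $\theta^j=(a/\sigma)e_0-(a/b)e_i$ for $j\ne i$.
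Then $\norm{\theta^j}^2\le2a^2/b^2\le1/8$.
This vector is orthogonal to $(w,\sigma)$, so $\Pi_k\theta^j=0$ whenever $M_{k,i}=0$.
Hence $\theta^{j\top}J_j\theta^j\le2a^2n_{i,j}/b^2$ and $\sum_{j\ne i}e^{-4a^2n_{i,j}/b^2}\le2\delta$.
By Step 1, the term $j=i$ is also at most $2\delta$.
Lemma~\ref{lem:norm}(a) gives
\[
\Phi_2\le8a^2/b^2=32a^2/\min\{R,\sigma\}^2\le1/2 .
\]
This proves the first assertion. In particular, all counts are positive.

\textbf{Step 3: General vectors.}
Assume $8\sqrt s\,a\le R$ and $\delta\le1/s$.
Let $w$ have support $A$, with $|A|\le s-1$ and $\norm w\le R$.
The vector $\tilde w=w/2+2a\sgn(w)$ has norm at most $3R/4$ and is interior.
Put $v_j=V_j(\tilde w,\sigma)$ and $m_j=\min_{i\in A}n_{i,j}$.
Since $w_i^2\le4\tilde w_i^2$, formula \eqref{eq:V} gives $V_j(w,\sigma)\le4v_j$.

For $j\notin A$ let $\theta^j=(a\sigma/v_j)J_j(\tilde w,\sigma)^{-1}e_0$. By Lemma~\ref{lem:dual},
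\[
\theta^j_0=\frac a\sigma,\qquad \theta^{j\top}J_j\theta^j=\frac{a^2}{v_j},\qquad \norm{\theta^j}^2\le\frac{a^2}{\sigma^2}+\frac{a^2}{v_jm_j}.
\]
Let $U=\{j\notin A:a^2/v_j\le m_j/8\}$.
On $U$ we have $\norm{\theta^j}\le1/2$, so Lemma~\ref{lem:test} gives $\sum_{j\in U}e^{-2a^2/v_j}\le2\delta$.
For the other indices, $\Phi_2\le1/2$ gives
\[
\sum_{j\notin A\cup U}e^{-8a^2/v_j}\le\sum_je^{-m_j}\le\sum_{i\in A}\sum_je^{-n_{i,j}}\le s\delta^2\le\delta .
\]
Consequently
\begin{equation}\label{eq:off}
\sum_{j\notin A}e^{-32a^2/V_j(w,\sigma)}\le3\delta .
\end{equation}

The score $V_j(w,\sigma)$ does not depend on $w_j$.
For $j\in A$, apply \eqref{eq:off} to $w$ with its $j$-th entry set to zero. This gives $e^{-32a^2/V_j(w,\sigma)}\le3\delta$.
Taking fourth powers,
\[
\sum_{j=1}^pe^{-128a^2/V_j(w,\sigma)}\le(|A|+1)(3\delta)^4\le81\delta^3\le\delta .
\]
As $w$ was arbitrary, $\Psi_\sigma\le128a^2$. \qed

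\section{Proof of Proposition \ref{prop:spectrum}}
Split the first $4b$ features into four blocks of size $b$.
Each sample observes all later features and exactly two blocks, and each pair of blocks is used $n/6$ times.

Let the blocks be independent, each with covariance $\frac14(I+\mathbf 1\mathbf 1^\top)$.
Put $\nu^2=b(b+1)/2\ge3$, and let $A_l$ be the sum of block $l$ divided by $\nu$. Then $A_l$ has variance $1/2$.
The deviations of a block from its average are independent of $A_l$.
We keep them independent of all other variables in every model, so they carry no information.

Apply Lemma~\ref{lem:test} to the features $A_1,\dots,A_4$ and the $p-4b$ later features.
Take $a=1$ and $\sigma=4$, let $w$ equal $\nu$ on each $A_l$, and let $U$ be the set of later features.
Let $u^j$ equal $-1/(4\nu)$ on each $A_l$. Then $\norm{\theta^j}^2=1/(4\nu^2)+1/16\le1/4$.

In the original coordinates, all nonzero coefficients lie in $[1,2]$, and features outside the support are independent of those inside.
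The covariance is $\frac14I$ on the within-block deviations.
The covariance of the reduced features is at least $\frac14I$, and $\nu^2\ge b$, so $\Sigma\succeq\frac14I$.
Thus all these models lie in the stated class.

For every sample, the range of $\Pi_k$ is spanned by two coordinate vectors and a vector of the form $(0,0,\nu,\nu,4)$, up to the order of the blocks. Hence
\[
\norm{\Pi_k\theta^j}^2=\frac2{16\nu^2}+\frac{1/4}{2\nu^2+16}\le\frac1{4\nu^2}.
\]
Lemma~\ref{lem:test} gives $(p-4b)e^{-n/(2\nu^2)}\le2\delta$, which is the claim. \qed

\end{document}
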